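\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Loop}{\mathcal L}

\title{Termination of the No-U-Turn Sampler and the\\ Arithmetic of Looping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the No-U-Turn Sampler (NUTS) stops by itself once its cap on the orbit length is removed. In general it does not. For the canonical Gaussian measure in any dimension $d\geq2$, the stable step sizes at which a transition runs forever with positive probability form an explicit countable set, indexed by the rationals in $(0,1)$. Randomizing the step size avoids this set, but leaves the expected cost of a transition infinite. For other targets, randomization need not even restore termination. We construct analytic log-concave targets with condition number arbitrarily close to one on which NUTS runs forever, with probability arbitrarily close to one, throughout an interval of step sizes. For the product measure with quartic potential in high dimension, NUTS runs forever with positive probability at \emph{every} step size. The last two results also hold for the strengthened stopping rule used in Stan.
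\end{abstract}

\section{Introduction}

Under repeated doubling, almost every point of a circle visits every arc. Yet each closed semicircle contains an orbit that never leaves it, and these exceptional orbits are organized by a rotation number \cite{Veerman,BS}. This paper is about exceptional orbits of this kind in the No-U-Turn Sampler (NUTS).

NUTS \cite{HG,Betancourt} chooses the path length of Hamiltonian Monte Carlo by doubling a leapfrog orbit until its ends begin to approach each other. Bou-Rabee and Oberd\"orster \cite{BO}, in their mixing analysis for the canonical Gaussian measure $\gamma$, found step sizes at which the doubling overlooks the U-turn. The orbit then loops until it reaches the cap of $2^{k_{\max}}$ points. Looping had also been reported on the Stan forum \cite{Forum}, and Stan added further U-turn checks in response.

The algorithm of Hoffman and Gelman \cite{HG} has no cap. Looping therefore raises a question that comes before mixing:
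\begin{center}
\emph{If NUTS is left to run, does it eventually find a U-turn?}
\end{center}
One might expect that it does, at least for almost every step size. To our knowledge the question has not been studied. The ergodicity results in \cite{Durmus,Gruffaz} assume a finite cap. The quantitative results in \cite{BO,Ob,Gruffaz,Bala} give conditions under which the doubling stops at a prescribed depth with high probability, and they rely on the cap otherwise.

We answer the question in three steps. First, for $\gamma$ we determine at every stable step size whether NUTS terminates and which moments its cost has. Second, we show that a small nonlinear force can lock the leapfrog integrator into a loop over a whole interval of step sizes. Finally, we show that for the quartic potential no step size is safe.

\subsection{The No-U-Turn Sampler without a Cap}

Let $\mu(dx)\propto e^{-U(x)}dx$ be the target on $\R^d$, and let $\Phi_h$ be the leapfrog map with step size $h>0$. Its orbit $(x_n,v_n)=\Phi_h^n(x,v)$, $n\in\Z$, is determined by
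\begin{equation}\label{eq:lf}
x_{n\pm1}\ =\ x_n\pm hv_n-\tfrac12h^2\nabla U(x_n)\;.
\end{equation}
Subscripts denote time, and $x^{(i)}$ is the $i$-th coordinate of $x$. We work in exact arithmetic and consider one transition in stationarity, so that $(x,v)\sim\mu\otimes\gamma$.

\paragraph{U-turn property.}
A set of consecutive integers $I=\{m,\dots,n\}$ has the \emph{U-turn property} if
\begin{equation}\label{eq:uturn}
v_n\cdot(x_n-x_m)\ <\ 0\quad\text{or}\quad v_m\cdot(x_n-x_m)\ <\ 0\;.
\end{equation}

\paragraph{Orbit selection.}
Let $I_0=\{0\}$, and let $I_{k+1}=I_k\cup(I_k\pm2^k)$ with independent fair signs. The \emph{depth} $D\in\mathbb N\cup\{\infty\}$ is the least $k$ such that $I_k$, or a set obtained from $I_k$ by repeated halving, has the U-turn property. NUTS stops during the $D$-th doubling, after between $N/2$ and $N$ leapfrog steps, where
\[ N\ =\ 2^D\;. \]
A cap replaces $D$ by $\min(D,k_{\max})$. The way the next state is drawn from the orbit plays no role below.

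\paragraph{Stan's stopping rule.}
Stan replaces $x_n-x_m$ in \eqref{eq:uturn} by $\sum_{j=m}^nv_j$, and continues only if both products are positive \cite{Betancourt}. It also tests each half of a set together with the adjacent point of the other half; see \cite{Forum}. To cover all of these rules, let $\Loop_h$ be the set of $(x,v)$ such that
\begin{equation}\label{eq:loop}
v_e\cdot(x_n-x_m)\ >\ 0\quad\text{and}\quad v_e\cdot\sum\nolimits_{j=m}^nv_j\ >\ 0
\end{equation}
whenever $m<n$, $e\in\{m,n\}$ and $n-m\in\{2^k-1,2^k\}$ for some $k\geq0$. On $\Loop_h$, neither \eqref{eq:uturn} nor Stan's rule ever detects a U-turn, whichever signs are drawn.

\subsection{Main Results: Termination of NUTS}

For $\mu=\gamma$ and $0<h<2$, a leapfrog step is an elliptical rotation by the angle $2\pi a$, where
\[ h\ =\ 2\sin(\pi a)\;,\qquad 0<a<1/2\;. \]
Throughout, $p/q\in(0,1)$ is a fraction in lowest terms. For $0<\alpha<1$, define
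\begin{equation}\label{eq:A}
A(\alpha)=\sum_{n\geq1}\frac{\lfloor n\alpha\rfloor}{2^{n+1}}\;,\qquad
\Delta_q=\frac1{2(2^q-1)}\;,\qquad
G_{p/q}=\bigl[A(p/q)-\Delta_q,\,A(p/q)\bigr)\;.
\end{equation}
The function $A$ is strictly increasing. Its values and the gaps $G_{p/q}$ partition $(0,1/2)$, and the gaps have full measure; see Section~\ref{sec:doubling}.

\begin{theorem}[Canonical Gaussian]\label{thm:gauss}
Let $\mu=\gamma$, $d\geq2$ and $0<h<2$. Exactly one of the following holds.
\begin{itemize}
\item[(i)] $a\in G_{p/q}$. Then $D\leq q$ almost surely, and $\PP(D=q)>0$.
\item[(ii)] $a=A(p/q)$. Then $\PP(D=\infty)>0$. If $a=A(1/q)=1/(2^q-1)$ with $q\geq3$, then $\PP(D=\infty)\geq1-Ce^{-cdh^2}$ for absolute constants $c,C>0$.
\item[(iii)] $a=A(\alpha)$ for an irrational $\alpha$. Then $D$ is almost surely finite but unbounded. Write $\alpha=[0;b_1,b_2,\dots]$, with convergent denominators $q_0=1,\ q_1=b_1,\dots$ For $s>0$,
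\begin{equation}\label{eq:moments}
\E N^s<\infty\quad\Longleftrightarrow\quad\sum\nolimits_{n\geq1}2^{\,sq_{2n+1}-2q_{2n}}<\infty\;.
\end{equation}
In particular, $\E N^2=\infty$, and $\E N<\infty$ if and only if $b_{2n+1}=1$ for all large $n$.
\end{itemize}
\end{theorem}

The obvious remedy is to draw a fresh step size for each transition.

\begin{theorem}[Random step size]\label{thm:jitter}
Let $\mu=\gamma$, $d\geq2$ and $0<h_0\leq1/2$. Let $h$ be uniform on $[h_0,2h_0]$ and independent of everything else. There are $c,C>0$, depending on $d$ and $h_0$, such that
\begin{equation}\label{eq:tail}
c\,2^{-k}\ \leq\ \PP(D>k)\ \leq\ C\,2^{-k}\quad\text{for all $k\geq1$.}
\end{equation}
Thus $N$ is almost surely finite, but $\E N=\infty$. With a cap, for an absolute constant $C'$,
\begin{equation}\label{eq:capped}
\E\,2^{\min(D,k_{\max})}\ \leq\ \frac{C'}{h_0}\Bigl(1+\frac{k_{\max}}{\log_2(1/h_0)}\Bigr)^2\;.
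\end{equation}
\end{theorem}

For non-Gaussian targets, even almost sure termination can fail under a random step size.

\begin{theorem}[An interval of step sizes]\label{thm:interval}
For every $0<\eps<1/2$ there are $d_0,M_0$ with the following property. For all integers $d\geq d_0$ and $M\geq M_0$, there exist a real-analytic potential $U(x)=\sum_{i=1}^dU_i(x^{(i)})$ with $1-\eps\leq U_i''\leq1+\eps$, and an open interval $J\ni2^{-M}\pi$, such that
\[ \PP(D=\infty)\ \geq\ (\mu\otimes\gamma)(\Loop_h)\ \geq\ 1-\eps\quad\text{for all $h\in J$.} \]
\end{theorem}

\begin{theorem}[Every step size]\label{thm:quartic}
Let $U(x)=\frac14\sum_{i=1}^d(x^{(i)})^4$. There is an absolute constant $d_0$ such that, for all $d\geq d_0$ and all $h>0$, the set $\Loop_h$ has nonempty interior. Consequently $\PP(D=\infty)>0$ for every step size, and for every random step size independent of $(x,v)$.
\end{theorem}

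\begin{remark}[Scope]\label{rem:scope}
The last two theorems do not come from numerical instability. Their looping orbits can be chosen with arbitrarily small energy error, so a divergence check does not stop them. In Theorem~\ref{thm:quartic} they can be confined to any neighborhood of the origin, so the tails of $U$ may be changed at will. On the other hand, we do not quantify the length of $J$ or the probability in Theorem~\ref{thm:quartic}, and both may be very small.
\end{remark}

\subsection{Discussion of Theorems \ref{thm:gauss}--\ref{thm:quartic}}

\paragraph{Doubling in a semicircle.}
An orbit of $2^k$ points turns through the angle $2\pi(2^k-1)a$. On a circular orbit, it has no U-turn exactly when $2^ka$ lies in the semicircle $[a,a+1/2]$ modulo one. This is the setting of \cite{Veerman,BS}; see \cite{AG} for its formulation in terms of Sturmian words. The staircase $A$ and its role for the doubling map are classical. What we add is a comparison between the distance to the end of the semicircle and the random eccentricity of the leapfrog ellipse. It is valid in every dimension $d\geq2$ and at every depth.

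\paragraph{The step sizes in \cite{BO}.}
The experiments in \cite[Figure 4]{BO} use $h=0.09$, $0.1$ and $0.11$. The corresponding values of $a$ lie in $G_{1/6}$, $G_{2/11}$ and $G_{1/5}$. So the loops seen at $h=0.1$ with $k_{\max}=10$ would have ended at the eleventh doubling. At $h=2\sin(\pi/63)\approx0.09969$, loops can last forever.

For $h=2\sin(\pi/(2^q-1))$, two successive orbit lengths in physical time are $\pi-h/2+O(h^2)$ and $2\pi-O(h^2)$. Condition (8) of \cite{BO} excludes lengths within $\delta=\widetilde O(d^{-1/2})$ of $0$ and $\pi$, so it admits these step sizes when $h$ is of order $d^{-1/4}$ up to logarithms. By Theorem~\ref{thm:gauss}(ii), nearly every transition then reaches the cap. The existence of an orbit length in $(\pi+\delta,2\pi-\delta)$, used in \cite[Lemma 3]{BO}, must therefore be assumed separately when counting gradient evaluations. Alternatively, \eqref{eq:capped} shows that a random step size and a cap $2^{k_{\max}}$ polynomial in $1/h_0$ together give expected cost $O(1/h_0)$ per transition.

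\paragraph{From resonance to locking.}
In high dimension, the products in \eqref{eq:uturn} are close to a deterministic function of the orbit length, called the profile. This idea is due to \cite{BO,Ob,Bala}, where a negative value of the profile certifies that NUTS stops. We construct periodic profiles that are strictly positive at \emph{all} dyadic times. The difficulty is that the leapfrog orbit must then follow a periodic curve forever, without any drift in phase. Stable resonant islands of the integrator provide such orbits. These islands are familiar from kicked oscillators \cite{Zaslavsky} and molecular dynamics \cite{Schlick}. For Theorem~\ref{thm:interval}, we design a perturbation whose islands carry almost all of the mass.

\paragraph{Role of arithmetic.}
For the quartic potential, all step sizes are equivalent under scaling. A single open set of looping orbits is therefore enough. The same symmetry leaves no parameter that could be varied to avoid degenerate periodic orbits. We use a congruence modulo $3$ to show that the relevant multipliers are algebraic numbers but not roots of unity. By Baker's theorem they are Diophantine, and this implies stability. Transcendence theory is used in a similar way to produce Siegel disks in \cite{McMullen}.

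\subsection{Open Problems}

\paragraph{Interacting coordinates.}
Our non-Gaussian examples are product measures, so that invariant curves confine each coordinate separately.

\begin{problem}
Does $\PP(D=\infty)>0$ hold for a typical strongly log-concave target in high dimension and typical small step sizes? If so, how large is this probability?
\end{problem}

\paragraph{Random time grids.}
A randomly spaced time grid is proposed in \cite[Problem 1]{BO}. Our constructions do not apply to it, since they need one step size along the whole orbit.

\begin{problem}
With an independent small step size in each leapfrog step, is $\E N$ finite for every strongly log-concave target with Lipschitz gradient?
\end{problem}

\subsection{Paper Outline}

Section~\ref{sec:ellipse} treats the U-turn property for $\gamma$ and the arithmetic of the doubling. Section~\ref{sec:profiles} gives a criterion for endless looping. Section~\ref{sec:stability} constructs stable resonances of the leapfrog map. The four theorems are proved in Section~\ref{sec:proofs}.

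\section{NUTS on the ellipse}\label{sec:ellipse}

In this section $\mu=\gamma$, $d\geq2$ and $0<h<2$. We write $\{t\}$ for the fractional part of $t$.

\subsection{U-turn property}

Set $w=v/\cos(\pi a)$ and $z=x-iw\in\mathbb C^d$. The solution of \eqref{eq:lf} is
\begin{equation}\label{eq:rot}
x_n\ =\ \operatorname{Re}\bigl(e^{2\pi ian}z\bigr)\;,\qquad v_n\ =\ -\cos(\pi a)\operatorname{Im}\bigl(e^{2\pi ian}z\bigr)\;.
\end{equation}
The shape of this ellipse is described by
\[ \zeta\ =\ \rho e^{i\psi}\ =\ \frac{z\cdot z}{|z|^2}\ =\ \frac{|x|^2-|w|^2-2i\,x\cdot w}{|x|^2+|w|^2}\;, \]
where the dot product is bilinear. The ellipse is a circle if $\rho=0$ and a segment if $\rho=1$.

\begin{lemma}\label{lem:shape}
The variable $\zeta$ has a density on the open unit disk, and
\[ c\,r^2\ \leq\ \PP(\rho\leq r)\ \leq\ C\,r^2\quad\text{for $0\leq r\leq1$.} \]
The constants depend on $d$ and are uniform for $h$ in compact subsets of $(0,2)$. Moreover, $\PP(\rho>h/4)\leq Ce^{-cdh^2}$ for $h\leq1$, with absolute constants.
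\end{lemma}

\begin{proof}
The Gram matrix $S$ of $(x,w)$ has a Wishart density, proportional to
\[ (\det S)^{(d-3)/2}\exp\bigl(-\tfrac12S_{11}-\tfrac12(1-h^2/4)S_{22}\bigr)\;. \]
With $t=|z|^2$, its diagonal entries are $t(1\pm\operatorname{Re}\zeta)/2$ and its off-diagonal entry is $-t\operatorname{Im}\zeta/2$. The Jacobian of this substitution is proportional to $t^2$. Integrating out $t$ shows that $\zeta$ has density proportional to
\[ (1-|\zeta|^2)^{(d-3)/2}\,(8-h^2+h^2\operatorname{Re}\zeta)^{-d}\;. \]
This gives the two-sided bound.

For $h\leq1$, view $\zeta$ as a function of $d^{-1}(|x|^2,|v|^2,x\cdot v)$. It is Lipschitz near $(1,1,0)$, uniformly in $h$, and its modulus at that point is $h^2/(8-h^2)\leq h/7$. The last claim follows from Bernstein's inequality for these three averages.
\end{proof}

Define
\[ u_k(a)\ =\ \{(2^k-1)a\}\qquad\text{and}\qquad g_k(a)\ =\ \min_{1\leq j\leq k}\bigl(\tfrac12-u_j(a)\bigr)\;. \]
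The next lemma shows that the depth is governed by the size of the margin $g_k$ relative to $\rho$.

\begin{lemma}\label{lem:depth}
Almost surely, the following hold for all $k\geq1$.
\begin{itemize}
\item[(a)] If $g_k\leq0$, then $D\leq k$.
\item[(b)] If $g_k>0$ and $\rho\leq\sin(\pi g_k)$, then $D>k$.
\item[(c)] If $D>k+1$, then $\rho\,|\sin(4\pi a)|\leq30\,g_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $K=\frac12\cos(\pi a)|z|^2$. By \eqref{eq:rot},
\[ v_e\cdot x_n\ =\ K\bigl(\sin(2\pi a(n-e))-\rho\sin(\psi+2\pi a(n+e))\bigr)\;. \]
For $I=\{m,\dots,n\}$, let $u=\{(n-m)a\}$ and $\phi=\psi+2\pi a(m+n)$. The two products in \eqref{eq:uturn} then equal
\[ K\bigl((1-\rho\cos\phi)\sin(2\pi u)\pm\rho\sin\phi\,(1-\cos(2\pi u))\bigr)\;. \]
Hence $I$ has the U-turn property if and only if
\begin{equation}\label{eq:exact}
u\neq0\quad\text{and}\quad(1-\rho\cos\phi)\cos(\pi u)\ <\ \rho\,|\sin\phi|\sin(\pi u)\;.
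\end{equation}
If $|I|=2^j$, then $u=u_j$. By Lemma~\ref{lem:shape}, almost surely $\rho<1$ and $\rho\sin\phi\neq0$ for all $I$. Then \eqref{eq:exact} holds whenever $u\geq1/2$, which proves (a). Since $\cos\phi\cos(\pi u)+|\sin\phi|\sin(\pi u)\leq1$, it fails whenever $\rho\leq\cos(\pi u)=\sin(\pi(\frac12-u))$. This proves (b).

For (c), note that $g=g_k>0$ by (a). We may assume $g\leq1/4$, since otherwise the claim is trivial. Choose $j\leq k$ with $u_j=\frac12-g$. Neither half of $I_{j+1}$ has the U-turn property, so by \eqref{eq:exact} both of their phases satisfy
\[ \rho\,|\sin\phi|\ \leq\ 2\tan(\pi g)\ \leq\ 8g\;. \]
The two phases differ by $4\pi a2^j\equiv4\pi(a-g)$ modulo $2\pi$. Therefore $\rho|\sin(4\pi(a-g))|\leq16g$, and so $\rho|\sin(4\pi a)|\leq(16+4\pi)g$.
\end{proof}

\begin{remark}[Stan's rule on $\gamma$]
Stan's additional checks do remove looping for $\gamma$ when $a<1/4$. Let $\ell=n-m+1$. By \eqref{eq:rot}, the product $(v_m+v_n)\cdot\sum_{j=m}^nv_j$ is a nonnegative multiple of $\sin(\pi a\ell)\cos(\pi a(\ell-1))$. Choose $k$ with $2^ka\in(1/2,1]$. The product is nonpositive for $\ell=2^k+1$ if $(2^k+1)a\leq1$, and for $\ell=2^k$ otherwise. Theorem~\ref{thm:interval} shows that this protection is lost under arbitrarily small changes of the Hessian.
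\end{remark}

\subsection{Doubling in a semicircle}\label{sec:doubling}

Inserting $\lfloor n\alpha\rfloor=\#\{m\geq1:m/n\leq\alpha\}$ into \eqref{eq:A} and summing in two different orders gives
\begin{equation}\label{eq:A2}
A(\alpha)\ =\ \sum_{m\geq1}2^{-\lceil m/\alpha\rceil}\ =\ \sum_{p/q\leq\alpha}\Delta_q\;.
\end{equation}
Thus $A$ is a strictly increasing, right-continuous, pure jump function, and its jump at $p/q$ spans $G_{p/q}$. Also $A(0+)=0$ and $A(1-)=1/2$. This proves the assertions following \eqref{eq:A}.

The qualitative content of the next lemma is known \cite{Veerman,BS}. We give a direct proof that includes the bounds we need.

\begin{lemma}\label{lem:margin}
\leavevmode
\begin{itemize}
\item[(a)] If $a=A(p/q)$, then $g_k\geq\Delta_q$ for all $k$.
\item[(b)] If $a\in G_{p/q}$, then $g_{q-1}\geq\Delta_q$ and $g_q\leq0$. Moreover $g_j\leq2^{j-q}$, where $1\leq j<q$ is defined by $jp\equiv-1\pmod q$.
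\item[(c)] If $a=A(\alpha)$ with $\alpha$ irrational, then $2^{-q_{2n}-1}\leq g_k\leq2^{-q_{2n}}$ for $n\geq1$ and $q_{2n-1}\leq k<q_{2n+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Shifting the summation index in \eqref{eq:A} yields
\begin{equation}\label{eq:carry}
(2^k-1)A(\alpha)\ =\ B_k(\alpha)+\sum_{n\geq1}\frac{\lfloor(n+k)\alpha\rfloor-\lfloor n\alpha\rfloor-\lfloor k\alpha\rfloor}{2^{n+1}}\;,
\end{equation}
where $B_k(\alpha)=\lfloor k\alpha\rfloor+\sum_{n<k}\lfloor n\alpha\rfloor2^{k-n-1}$ is an integer. The $n$-th numerator is $1$ if $\{n\alpha\}+\{k\alpha\}\geq1$, and $0$ otherwise. So the series lies in $[0,1/2]$ and equals $u_k(A(\alpha))$. It follows that
\begin{equation}\label{eq:margin}
\tfrac12-u_k(A(\alpha))\ =\ \sum_{n\geq1}2^{-n-1}\,\mathbf 1\bigl[\{n\alpha\}+\{k\alpha\}<1\bigr]\;.
\end{equation}

(a) For $\alpha=p/q$, the terms of \eqref{eq:margin} with $q\mid n$ sum to $\Delta_q$.

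(b) Taking $k=q$ in \eqref{eq:margin} gives $u_q(A(p/q))=0$. Since $(2^q-1)\Delta_q=1/2$, we have $u_q\in[1/2,1)$ on $G_{p/q}$, so $g_q\leq0$.

For $k<q$, the integer $B_k(\alpha)$ is constant for $\alpha$ near $p/q$. Letting $\alpha\uparrow p/q$ in \eqref{eq:carry} shows that $(2^k-1)a\in[B_k,B_k+\frac12]$ on the closure of $G_{p/q}$. Hence $u_k$ is increasing there, and (a) gives $g_{q-1}\geq\Delta_q$.

Now take $k=j$. For $n<q-j$, the $n$-th numerator in \eqref{eq:carry} is constant near $p/q$. It equals $1$ there, because $\{jp/q\}=1-1/q$ and $\{np/q\}\geq1/q$. Thus $\frac12-u_j\leq\sum_{n\geq q-j}2^{-n-1}=2^{j-q}$ at the left endpoint of the gap. By monotonicity, this holds on the whole gap.

(c) Let $\xi_k=\min_{1\leq j\leq k}(1-\{j\alpha\})$. By \eqref{eq:margin},
\[ g_k\ =\ \sum_{m\geq1}2^{-m-1}\,\mathbf 1\bigl[\{m\alpha\}<\xi_k\bigr]\;. \]
Let $\eta_n=\operatorname{dist}(q_n\alpha,\Z)$ for $n\geq1$. We use the following standard facts \cite{Khinchin}: $\{q_{2n}\alpha\}=\eta_{2n}$, $1-\{q_{2n-1}\alpha\}=\eta_{2n-1}$, and $\operatorname{dist}(m\alpha,\Z)\geq\eta_n$ for $1\leq m<q_{n+1}$. For $q_{2n-1}\leq k<q_{2n+1}$ they give $\eta_{2n}\leq\xi_k\leq\eta_{2n-1}$. The first inequality is strict because $\alpha$ is irrational. Therefore the least $m$ with $\{m\alpha\}<\xi_k$ is $q_{2n}$, which proves the claim.
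\end{proof}

\section{Looping profiles}\label{sec:profiles}

Let $f\in C^1(\R)$ be odd and periodic with $f'(0)>0$, and let $t_0>0$ be a rational multiple of its period. We call $(f,t_0)$ a \emph{looping profile} if
\[ f(2^kt_0)\ >\ 0\quad\text{for all $k\in\Z$.} \]

\begin{lemma}\label{lem:profile}
For each looping profile there are $\kappa>0$ and $M_0$ with the following property. Let $h_0=2^{-M}t_0$ for an integer $M\geq M_0$, and let $\Lambda>0$. Suppose that a leapfrog orbit, for any $d$, $U$ and $h$, satisfies
\begin{equation}\label{eq:close}
\Bigl|\frac{v_e\cdot x_n}{\Lambda}-f((n-e)h_0)\Bigr|\leq\kappa\;,\qquad
\Bigl|\frac{v_e\cdot(x_{n+1}-x_n)}{\Lambda h_0}-f'((n-e)h_0)\Bigr|\leq\kappa
\end{equation}
for all $e,n\in\Z$. Then $(x_0,v_0)\in\Loop_h$.
\end{lemma}

\begin{proof}
Choose $t_1>0$ such that $f'\geq f'(0)/2$ on $[-2t_1,2t_1]$. By rationality, $f$ takes only finitely many values at the points $2^jt_0\geq t_1$, $j\in\Z$. Let $c>0$ be the least of them. Put $\kappa=\min(c,f'(0))/4$, and take $M_0$ so large that $h_0\|f'\|_\infty<c/4$.

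Let $m,n,e,k$ be as in \eqref{eq:loop}. By \eqref{eq:lf}, $2hv_j=x_{j+1}-x_{j-1}$, so
\[ 2h\sum\nolimits_{j=m}^nv_j\ =\ (x_n-x_m)+(x_{n+1}-x_{m-1})\;. \]
It is thus enough to show that $v_e\cdot(x_{n'}-x_{m'})>0$ for $(m',n')=(m,n)$ and for $(m',n')=(m-1,n+1)$.

Suppose $2^kh_0<t_1$. For $m'\leq j<n'$ we have $|j-e|h_0\leq2t_1$, so $v_e\cdot(x_{j+1}-x_j)>0$ by \eqref{eq:close}. Summing over $j$ gives the claim.

Suppose $2^kh_0\geq t_1$. One of $n'-e$ and $e-m'$ lies in $\{0,1\}$, and the other is within $1$ of $2^k$. Since $f$ is odd,
\[ \frac{v_e\cdot(x_{n'}-x_{m'})}\Lambda\ \geq\ f((n'-e)h_0)+f((e-m')h_0)-2\kappa\ \geq\ c-2h_0\|f'\|_\infty-2\kappa\ >\ 0\;.\qedhere \]
\end{proof}

Looping profiles can be built from an arbitrarily narrow band of frequencies.

\begin{lemma}\label{lem:band}
For every $0<\eps<1/2$ there are finitely many rational numbers $\lambda_j\in(1-\eps,1+\eps)$ and weights $w_j>0$ with $\sum_jw_j=1$ such that
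\[ f(t)\ =\ \sum\nolimits_jw_j\lambda_j^{-1}\sin(\lambda_jt)\;,\qquad t_0=\pi \]
is a looping profile.
\end{lemma}

\begin{proof}
Let $Q=7\cdot2^R$, with $R$ so large that $2(R+3)/Q<\eps$. Put $y_k=2\pi2^k/Q$. For $k\geq R$ we have $y_{k+3}\equiv y_k$ modulo $2\pi$. The angles $y_0<\dots<y_{R+1}=4\pi/7$ and $y_{R+2}=8\pi/7$ have distinct cosines and nonzero sines. Lagrange interpolation therefore gives a polynomial $P$ of degree at most $R+2$ such that
\[ S(y)\ =\ \sin y\;P(\cos y)\ =\ \sum\nolimits_{j=1}^{R+3}c_j\sin(jy) \]
satisfies $S(y_0)=-1$ and $S(y_k)=1$ for all $k\geq1$.

For each $j$ with $c_j\neq0$, let $\lambda_j=1+2j\operatorname{sgn}(c_j)/Q$. Then for $k\geq0$,
\[ \sum\nolimits_j|c_j|\sin(\lambda_j2^k\pi)\ =\ \cos(2^k\pi)\,S(y_k)\ =\ 1\;. \]
For $k<0$, every term on the left is positive. Take $w_j$ proportional to $\lambda_j|c_j|$.
\end{proof}

\section{Stability of leapfrog resonances}\label{sec:stability}

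In this section $d=1$, so $\Phi_h$ is an area-preserving diffeomorphism of the plane. Let $\mathbb T=\R/\Z$. We use three classical results.

\begin{description}
\item[Moser's small twist theorem \cite{Moser}.] Given $r_1<r_2$, there are $\ell\in\mathbb N$ and $\eps_0>0$ such that the following holds for every $0<s\leq1$. Consider a smooth embedding of $\mathbb T\times[r_1,r_2]$ into $\mathbb T\times\R$ of the form
\[ (\varphi,r)\ \mapsto\ \bigl(\varphi+sr+sR_1(\varphi,r),\ r+sR_2(\varphi,r)\bigr)\;,\qquad\|R_1\|_{C^\ell}+\|R_2\|_{C^\ell}\leq\eps_0\;. \]
If every noncontractible Jordan curve meets its image, then some noncontractible Jordan curve is invariant.

\item[The Herman--R\"ussmann theorem \cite{Russmann,FK}.] Let $z_*$ be a fixed point of a real-analytic area-preserving diffeomorphism of the plane, with multipliers $\xi^{\pm1}$ on the unit circle. Suppose that, for some $c,C>0$,
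\begin{equation}\label{eq:dioph}
|\xi^k-1|\ \geq\ c\,k^{-C}\quad\text{for all $k\geq1$.}
\end{equation}
Then $z_*$ is Lyapunov stable. No twist condition is required.

\item[Baker's theorem \cite{Baker}.] An algebraic number $\xi$ on the unit circle that is not a root of unity satisfies \eqref{eq:dioph}. This is Theorem 3.1 of \cite{Baker} applied to the linear forms $k\log\xi-2l\log(-1)$.
\end{description}

\subsection{Locking a harmonic oscillator}

\begin{lemma}\label{lem:lock}
Let $L$ be the leapfrog map with step size $h_0$ for the potential $\omega^2x^2/2$, and assume $L^Q=\mathrm{id}$ for some $Q\geq2$. Let $\nu$ be an absolutely continuous probability measure on $\R^2$, and let $\eta>0$. Then there exist a trigonometric polynomial $W$ with $|W|,|W''|\leq\eta$, an open interval $J\ni h_0$, and a set $K$ with $\nu(K)\geq1-\eta$ such that the following holds. For each $h\in J$, the leapfrog map $F$ with step size $h$ for $\omega^2x^2/2+W(x)$ satisfies
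\[ |F^n(z)-L^nz|\ \leq\ \eta\quad\text{for all $z\in K$ and $n\in\Z$.} \]
\end{lemma}

\begin{proof}
\emph{Step 1: Cells.} Let $l_j(z)$ be the position component of $L^jz$. The linear forms $l_0$ and $l_1$ are independent. Hence the lines $\{l_j\in\delta\Z\}$, $0\leq j<Q$, cut the plane into open convex polygons of diameter $O(\delta)$, which we call cells. Fix $\delta$ such that $\max_j\|L^j\|\operatorname{diam}P\leq\eta/2$ for every cell $P$. For $m\in\mathbb N$, put
\[ V(x)=\cos^{2m}(\pi x/\delta)\;,\qquad\bar V=\sum\nolimits_{j=0}^{Q-1}V\circ l_j\;,\qquad P_c=\{z\in P:\bar V(z)\leq c\}\;. \]
Select finitely many cells of total $\nu$-measure greater than $1-\eta$. In each cell, $\bar V\to0$ pointwise as $m\to\infty$. We can therefore fix $m$ such that the union $K$ of the sets $P_{1/4}$ over the selected cells satisfies $\nu(K)\geq1-\eta$, and such that
\begin{equation}\label{eq:area}
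|P_{1/4}|\ >\ |P|/2
\end{equation}
in each selected cell. Here $|\cdot|$ denotes area.

\emph{Step 2: Twist.} Fix a selected cell $P$. If $V''(x)<0$, then $\sin^2(\pi x/\delta)<1/(2m)$, and so $V(x)>(1-\frac1{2m})^m\geq\frac12$. Between consecutive points of $\delta\Z$, the set $\{V\leq\frac12\}$ is thus a compact interval on which $V$ is convex. Consequently
\[ P'\ =\ \{z\in P:V(l_j(z))\leq\tfrac12\text{ for all }j\} \]
is a compact convex polygon on which $\bar V$ is convex. For $c<1/2$, the set $P_c$ is compact, convex and contained in the interior of $P'$.

Let $c_0=\min_{P'}\bar V\geq0$. Since $\bar V$ is analytic and nonconstant, $|P_{c_0}|=0$, and hence $c_0<1/4$. For $c_0<c<1/2$, convexity shows that $\nabla\bar V\neq0$ on $\partial P_c$. This curve is therefore a periodic orbit of the Hamiltonian vector field $Y=(\partial_v\bar V,-\partial_x\bar V)$. Its period $T(c)=\frac{d}{dc}|P_c|$ is analytic in $c$. If $T$ were constant, then
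\[ |P_{1/4}|\ =\ (\tfrac14-c_0)\,T\ \leq\ \tfrac12(\tfrac12-c_0)\,T\ \leq\ |P|/2\;, \]
contrary to \eqref{eq:area}. So $T'\neq0$ on some open subinterval of $(1/4,1/2)$. On the corresponding annulus we use the coordinate $r=h_0/T(c)$ and the normalized time $\varphi\in\mathbb T$ along the orbits. The time-$s$ flow of $h_0Y$ is then $(\varphi,r)\mapsto(\varphi+sr,r)$.

\emph{Step 3: Invariant curves.} Let $W=sV$ and $J=(h_0-s^2,h_0+s^2)$, where $s>0$ is small. Then $F=\mathsf k\circ L_h\circ\mathsf k$, where $L_h=L+O(s^2)$ is the harmonic leapfrog map with step size $h$, and $\mathsf k(x,v)=(x,v-\frac12shV'(x))$. Since $\det L=1$, the map $L^{-j}\circ\mathsf k\circ L^j$ is the time-$s$ flow of the Hamiltonian $\frac h2V\circ l_j$. Using $L^Q=\mathrm{id}$, we obtain
\[ F^Q\ =\ \mathrm{id}+sh_0Y+O(s^2) \]
in every $C^\ell$ norm on compact sets, uniformly in $h\in J$. On a compact subannulus, this reads
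\[ F^Q(\varphi,r)\ =\ \bigl(\varphi+sr+O(s^2),\ r+O(s^2)\bigr)\;. \]

A noncontractible Jordan curve in the annulus bounds a domain $\Omega$ with $P_{1/4}\subset\Omega\subset P$. The domain $F^Q(\Omega)$ has the same area as $\Omega$. For small $s$ it meets $\Omega$, because $P_{1/4}$ has nonempty interior. If the two boundaries were disjoint, one domain would contain the closure of the other and would have larger area. Hence the curve meets its image.

For small $s$, Moser's theorem now gives an invariant curve in each selected cell. The domain it bounds is invariant as well. So $z'=F^{kQ}(z)\in P$ for all $z\in P_{1/4}$ and $k\in\Z$. For $n=kQ+j$ with $0\leq j<Q$,
\[ |F^n(z)-L^nz|\ \leq\ |F^j(z')-L^jz'|+|L^j(z'-z)|\ \leq\ O(s)+\eta/2\;. \]
Taking $s$ small enough proves the lemma.
\end{proof}

\subsection{The quartic oscillator}

Let $U(x)=x^4/4$. Let $X$ be the solution of $X''=-X^3$ with minimal period $1$ and a maximum at $0$. It is even, strictly decreasing on $[0,1/2]$, and satisfies $X(t+1/2)=-X(t)$. Every nonzero solution has the form $\lambda X(\lambda t+\varphi)$ with $\lambda>0$. Write $Z=(X,X')$.

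\begin{lemma}\label{lem:quartic}
Let $\eta>0$, and let $h=1/(2n)$ for a sufficiently large integer $n$. For every $\varphi\in\R$ there is a nonempty open set $O\subset\R^2$ such that
\[ |\Phi_h^j(z)-Z(\varphi+jh)|\ \leq\ \eta\quad\text{for all $z\in O$ and $j\in\Z$.} \]
\end{lemma}

\begin{proof}
\emph{Step 1: A periodic orbit.} This step is the perturbative Poincar\'e--Birkhoff argument. Parametrize $\R^2\setminus\{0\}$ by
\[ (\varphi,r)\in\mathbb T\times(0,\infty)\ \mapsto\ \bigl(r^{1/3}X(\varphi),\,r^{2/3}X'(\varphi)\bigr)\;. \]
The Jacobian is $(2X'^2+X^4)/3$, which is constant by conservation of energy. In these coordinates, the exact flow adds $r^{1/3}t$ to $\varphi$, and the map $z\mapsto-z$ subtracts $1/2$ from $\varphi$.

Over bounded times, the leapfrog scheme converges to the exact flow in $C^1$ on compact sets, since its derivative is the leapfrog scheme for the variational equation. Hence, as $n\to\infty$, the area-preserving map $G=-\Phi_h^n$ converges in $C^1(\mathbb T\times[\frac12,2])$ to
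\[ (\varphi,r)\ \mapsto\ \bigl(\varphi+\tfrac12(r^{1/3}-1),\ r\bigr)\;. \]
For large $n$, the implicit function theorem gives $C^1$ functions $\Gamma$ and $\chi$ on $\mathbb T$, with $\Gamma\to1$ uniformly, such that
\[ G(\varphi,\Gamma(\varphi))\ =\ (\varphi,\Gamma(\varphi)+\chi(\varphi))\;. \]
The graphs of $\Gamma$ and $\Gamma+\chi$ enclose the same area in the plane, so $\int_{\mathbb T}\chi=0$. There is thus a $\varphi_*$ with $\chi(\varphi_*)=0$ and $\chi'(\varphi_*)\leq0$. The point $z_*$ with coordinates $(\varphi_*,\Gamma(\varphi_*))$ is fixed by $G$.

In the coordinates $(\varphi,r-\Gamma(\varphi))$, the matrix $DG(z_*)$ has determinant $1$, first column $(1,\chi'(\varphi_*))$, and upper right entry $B>0$. Its trace is therefore $\tau=2+B\chi'(\varphi_*)\leq2$. By the $C^1$ convergence, $\tau\to2$. For large $n$ we conclude that
\begin{equation}\label{eq:trace}
1\ <\ \tau\ \leq\ 2\;.
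\end{equation}
In particular, the multipliers $\xi^{\pm1}$ of $z_*$ lie on the unit circle, and $\xi+\xi^{-1}=\tau$.

\emph{Step 2: The multipliers.} Let $(x_j,v_j)=\Phi_h^j(z_*)$ and $y_j=hx_j$. Since $\Phi_h$ is odd and $G(z_*)=z_*$, equation \eqref{eq:lf} gives
\[ y_j^3\ =\ 2y_j-y_{j-1}-y_{j+1}\;,\qquad y_{j+n}=-y_j\;. \]
These relations lower the total degree of any monomial in $y_1,\dots,y_n$ that contains a cube. The ring $\mathcal R=\Z[y_1,\dots,y_n]\subset\R$ is therefore a finitely generated $\Z$-module. So all its elements are algebraic integers.

The odd diffeomorphism $(x_0,v_0)\mapsto(hx_0,hx_{-1})$ conjugates $\Phi_h$ to the map $(y,y')\mapsto(2y-y^3-y',y)$. Hence
\[ \tau\ =\ -\operatorname{tr}\bigl(T_{n-1}\cdots T_0\bigr)\;,\qquad T_j=\begin{pmatrix}2-3y_j^2&-1\\1&0\end{pmatrix}. \]
Modulo $3\mathcal R$, each $T_j$ equals the unipotent matrix $\bigl(\begin{smallmatrix}2&-1\\1&0\end{smallmatrix}\bigr)$, all of whose powers have trace $2$. It follows that
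\[ \tau\ =\ -2+3\beta\quad\text{for some $\beta\in\mathcal R$.} \]
In particular, $\xi$ is algebraic. By \eqref{eq:trace}, $\beta>1$.

Suppose that $\xi$ is a root of unity, possibly $1$. Then all Galois conjugates of $\tau$ lie in $[-2,2]$, and those of $\beta$ lie in $[0,4/3]$. The conjugates of the nonzero algebraic integer $\beta(\beta-1)$ then lie in $[-1/4,4/9]$. This is impossible, because their product is a nonzero integer. So $\xi$ is not a root of unity.

\emph{Step 3: Stability.} By Baker's theorem, $\xi$ satisfies \eqref{eq:dioph}. By the Herman--R\"ussmann theorem, $z_*$ is stable for both $G$ and $G^{-1}$. Since $G^2=\Phi_h^{2n}$, there is an open neighborhood $O_*$ of $z_*$ such that $|\Phi_h^j(z)-\Phi_h^j(z_*)|\leq\eta/3$ for all $z\in O_*$ and $j\in\Z$.

The sequences $\Phi_h^j(z_*)$ and $Z(\varphi_*+jh)$ are both $2n$-periodic. By convergence of the leapfrog scheme up to time $1$, and since $\Gamma\to1$, they differ by at most $\eta/3$ for large $n$. Finally, choose $i$ such that $\varphi_*+ih$ is within $h$ of $\varphi$ modulo one. The set $O=\Phi_h^i(O_*)$ has the required property once $h\|Z'\|_\infty\leq\eta/3$.
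\end{proof}

\section{Termination of NUTS: Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The three cases partition $(0,1/2)$ by Section~\ref{sec:doubling}. The event $\{\rho\leq\sin(\pi\Delta_q)\}$ has positive probability by Lemma~\ref{lem:shape}.

In case (i), Lemmas~\ref{lem:depth} and \ref{lem:margin}(b) show that $D\leq q$ almost surely, and that $D=q$ on this event. In case (ii), Lemmas~\ref{lem:depth}(b) and \ref{lem:margin}(a) show that $D=\infty$ on this event. By \eqref{eq:A2}, $A(1/q)=1/(2^q-1)$. For this value of $a$ and $q\geq3$, we have $h\leq1$ and $\sin(\pi\Delta_q)=\sin(\pi a/2)\geq h/4$. So the last bound of Lemma~\ref{lem:shape} applies.

In case (iii), $\sin(4\pi a)\neq0$, because $1/4$ lies in $G_{1/2}=[1/6,1/3)$. Lemmas~\ref{lem:shape} and \ref{lem:depth} give
\[ \PP(D>k)\ \geq\ c\,g_k^2\qquad\text{and}\qquad\PP(D>k+1)\ \leq\ C\,g_k^2\;. \]
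By Lemma~\ref{lem:margin}(c), $g_k$ is positive and tends to zero. Hence $D$ is unbounded and almost surely finite. Moreover, $\E N^s<\infty$ if and only if $\sum_k2^{sk}g_k^2<\infty$. Summing over the ranges $q_{2n-1}\leq k<q_{2n+1}$ gives \eqref{eq:moments}.

For $s=2$, every term in \eqref{eq:moments} is at least $1$. For $s=1$, the exponent is $(b_{2n+1}-2)q_{2n}+q_{2n-1}$. It is positive if $b_{2n+1}\geq2$, and at most $-q_{2n-2}$ if $b_{2n+1}=1$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jitter}]
The variable $a$ takes values in an interval $[a_0,a_1]\subset(0,1/6]$, on which its density lies between $\pi/h_0$ and $2\pi/h_0$. On this interval, $\sin(4\pi a)$ is bounded away from zero. By strict convexity of the arcsine, $a_1>2a_0$. Also, $A(p/q)\geq A(1/q)=2\Delta_q$, so
\begin{equation}\label{eq:gap}
G_{p/q}\ \subseteq\ \bigl[\tfrac12A(p/q),\,A(p/q)\bigr)\;.
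\end{equation}

\emph{Lower bound in \eqref{eq:tail}.} The interval $[a_0,a_1)$ contains a point $a_*=A(p/q)$. If $a_0$ lies in a gap, this follows from \eqref{eq:gap}. Otherwise it follows from the right-continuity of $A$. By Lemma~\ref{lem:margin}(a), we have $g_k(a)\geq\Delta_q/2$ whenever $0\leq a-a_*\leq2^{-k-1}\Delta_q$. Lemmas~\ref{lem:shape} and \ref{lem:depth}(b) then give $\PP(D>k)\geq c\,2^{-k}$.

\emph{Upper bound in \eqref{eq:tail}.} Almost surely $a$ lies in some gap $G_{p/q}$, and then $D>k$ requires $q>k$. Let $j$ be as in Lemma~\ref{lem:margin}(b). For fixed $q$, distinct $p$ give distinct $j$. If $j<k$, then Lemmas~\ref{lem:shape}, \ref{lem:depth}(c) and \ref{lem:margin}(b) give $\PP(D>k\mid a)\leq C4^{j-q}$. At most $q-k$ values of $j$ remain. Therefore
\[ \PP(D>k)\ \leq\ \frac{2\pi}{h_0}\sum_{q>k}\Delta_q\Bigl(q-k+C\sum_{j<k}4^{j-q}\Bigr)\ =\ O(2^{-k})\;. \]

\emph{Proof of \eqref{eq:capped}.} All constants in this part are absolute. Put $\Lambda=\log_2(1/h_0)\geq1$. By \eqref{eq:A2}, $A(p/q)$ lies between $2^{-\lceil q/p\rceil}$ and twice this value. So by \eqref{eq:gap}, a gap $G_{p/q}$ can meet $[a_0,a_1]$ only if $|q/p-\Lambda|\leq C$. For each $p$, this allows at most $2Cp+1$ values of $q$. Together with $q>p$, it also forces $p\leq(1+C)q/\Lambda$. Hence $O((n/\Lambda)^2)$ such gaps have $q\leq n$.

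Each of these gaps contributes at most
\[ \frac{2\pi}{h_0}\,\Delta_q\,2^{\min(q,k_{\max})}\ \leq\ \frac{2\pi}{h_0}\,2^{-\max(q-k_{\max},0)} \]
to the expectation. The total is at most a constant times $h_0^{-1}\sum_{i\geq0}2^{-i}((k_{\max}+i)/\Lambda)^2$, which gives \eqref{eq:capped}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interval}]
Take $f$, $\lambda_j$ and $w_j$ from Lemma~\ref{lem:band}, applied with $\eps/4$. Take $\kappa$ from Lemma~\ref{lem:profile}. Set
\[ h_0=2^{-M}\pi\;,\qquad\omega_j=\frac{2\sin(\lambda_jh_0/2)}{h_0}\;,\qquad\sigma_j=\frac{\sin(\lambda_jh_0)}{h_0}\;. \]
Both $\omega_j$ and $\sigma_j$ tend to $\lambda_j$ as $M\to\infty$. In particular, $|\omega_j^2-1|\leq3\eps/4$ for large $M$.

\emph{A Gaussian reference orbit.} Divide the coordinates into groups of sizes $w_jd+O(1)$. Let $\mu_0$ be the Gaussian product measure with potential $\omega_j^2x^2/2$ for each coordinate in group $j$. For such a coordinate, the leapfrog orbit with step size $h_0$ is
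\begin{align*}
\hat x_n^{(i)}\ &=\ \cos(\lambda_jnh_0)\,x^{(i)}+\sigma_j^{-1}\sin(\lambda_jnh_0)\,v^{(i)}\;,\\
\hat v_n^{(i)}\ &=\ -\sigma_j\sin(\lambda_jnh_0)\,x^{(i)}+\cos(\lambda_jnh_0)\,v^{(i)}\;.
\end{align*}
Let $\langle\cdot\rangle_j$ denote $d^{-1}$ times the sum over group $j$. Then $d^{-1}\hat v_e\cdot\hat x_n=\Psi(eh_0,nh_0)$, where
\begin{align*}
\Psi(s,t)\ =\ \sum_j\Bigl(&\sigma_j^{-1}\langle v^2\rangle_j\cos(\lambda_js)\sin(\lambda_jt)-\sigma_j\langle x^2\rangle_j\sin(\lambda_js)\cos(\lambda_jt)\\
&+\langle xv\rangle_j\cos(\lambda_j(s+t))\Bigr)\;.
\end{align*}
Under $\mu_0\otimes\gamma$, the three coefficients $\sigma_j^{-1}\langle v^2\rangle_j$, $\sigma_j\langle x^2\rangle_j$ and $\langle xv\rangle_j$ converge in probability to $w_j/\lambda_j$, $w_j/\lambda_j$ and $0$ as $\min(d,M)\to\infty$. Hence $\Psi(s,t)\to f(t-s)$ in probability, uniformly on $\R^2$ together with two derivatives.

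We can thus choose $d_0$ and $M_0$, with $M_0$ at least as large as in Lemma~\ref{lem:profile}, so that the following holds for $d\geq d_0$ and $M\geq M_0$. With $\mu_0\otimes\gamma$-probability at least $1-\eps/2$, the reference orbit satisfies \eqref{eq:close} with $\Lambda=d$ and error $\kappa/2$, and $\sup_n|(\hat x_n,\hat v_n)|\leq C\sqrt d$.

\emph{Locking.} Fix $d$ and $M$. Since $\lambda_jh_0\in\pi\mathbb Q$, the leapfrog map of each coordinate has finite order. Apply Lemma~\ref{lem:lock} to each coordinate, with $\eta\leq\eps/4$ and with $\nu$ the corresponding marginal of $\mu_0\otimes\gamma$. Let $U_i$ be the resulting potentials, and let $J$ be the intersection of the resulting intervals. Then $|U_i''-1|\leq\eps$.

Outside a set of $\mu_0\otimes\gamma$-measure at most $d\eta$, the leapfrog orbit for $U$ and any $h\in J$ stays within $\eta\sqrt d$ of the reference orbit for all time. On the event above, this changes the left-hand sides of \eqref{eq:close} by $O(\eta/h_0)$. For small $\eta$, the change is at most $\kappa/2$, and Lemma~\ref{lem:profile} applies. Since $d\mu/d\mu_0\geq e^{-2d\eta}$, we obtain
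\[ (\mu\otimes\gamma)(\Loop_h)\ \geq\ e^{-2d\eta}\,(1-\eps/2-d\eta)\ \geq\ 1-\eps\quad\text{for all $h\in J$,} \]
provided $\eta$ is small enough.

The reference orbit conserves $v^2+\sigma_j^2x^2$ in each coordinate, and $\omega_j^2-\sigma_j^2=O(h_0^2)$. The energy error along the looping orbits is therefore $O((h_0^2+\eta)d)$. It can be made arbitrarily small, as claimed in Remark~\ref{rem:scope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quartic}]
\emph{Scaling.} For $\lambda>0$, let $S_\lambda(x,v)=(\lambda x,\lambda^2v)$. By \eqref{eq:lf} and \eqref{eq:loop},
\begin{equation}\label{eq:scale}
\Phi_{h/\lambda}\circ S_\lambda=S_\lambda\circ\Phi_h\qquad\text{and}\qquad\Loop_{h/\lambda}=S_\lambda(\Loop_h)\;.
\end{equation}
So it is enough to find one step size for which $\Loop_h$ has nonempty interior.

\emph{The profile.} Since $X$ is even,
\[ f_0(t)\ :=\ \int_0^1X'(s)X(s+t)\,ds\ =\ \int_0^{1/2}(-X'(s))\bigl(X(s-t)-X(s+t)\bigr)\,ds\;. \]
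The function $f_0$ is odd, with $f_0(t+1/2)=-f_0(t)$ and $f_0'(0)=\int_0^1X'^2>0$. For $s,t\in(0,1/2)$, the point $s-t$ is closer to $\Z$ than $s+t$ is. Hence $f_0>0$ on $(0,1/2)$.

We claim that
\[ f(t)=f_0(t)+f_0(2t)\;,\qquad t_0=1/(2^R-1) \]
is a looping profile for a large integer $R$. For $k\geq0$, the value $f(2^kt_0)$ is $R$-periodic in $k$. For $k\leq R-3$, including negative $k$, both summands are positive. The two remaining values are
\[ f(2^{R-2}t_0)=f_0(\tfrac14+\tfrac14t_0)-f_0(\tfrac12t_0)\;,\qquad f(2^{R-1}t_0)=f_0(t_0)-f_0(\tfrac12t_0)\;. \]
They are positive for large $R$, because $f_0(1/4)>0$, $f_0(0)=0$ and $f_0'(0)>0$. Fix such an $R$, and take $\kappa$ from Lemma~\ref{lem:profile}.

\emph{An exact periodic solution.} Let $B=\lfloor d/9\rfloor$ and $\Lambda=d-B$. Let $y(t)\in\R^d$ have the coordinates
\[ X(t+i/\Lambda)\;,\quad1\leq i\leq\Lambda\;,\qquad\text{and}\qquad2X(2t+i/B)\;,\quad1\leq i\leq B\;. \]
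As $d\to\infty$ we have $8B/\Lambda\to1$. By convergence of Riemann sums,
\[ \Lambda^{-1}y'(s)\cdot y(t)\to f(t-s)\qquad\text{and}\qquad\Lambda^{-1}y'(s)\cdot y'(t)\to f'(t-s) \]
uniformly in $s$ and $t$. Choose $d_0$ such that both errors are at most $\kappa/2$ for $d\geq d_0$, and fix such a $d$.

\emph{Leapfrog orbits that follow it.} Let $\eta>0$, and let $h=2^{-M}t_0$ with $M$ large. Then $1/h$ and $1/(2h)$ are large even integers. Apply Lemma~\ref{lem:quartic} with step size $h$ to the first $\Lambda$ coordinates. For the other $B$ coordinates, apply it with step size $2h$ and use \eqref{eq:scale} with $\lambda=2$. The product of the resulting sets is a nonempty open subset of $\R^{2d}$, on which
\[ \sup_{n\in\Z}\bigl|(x_n,v_n)-(y(nh),y'(nh))\bigr|\ \leq\ 4\eta\sqrt d\;. \]
These orbits are uniformly bounded, so \eqref{eq:lf} gives $(x_{n+1}-x_n)/h=v_n+O(h)$. For small $\eta$ and large $M$, the bounds \eqref{eq:close} therefore hold with $h_0=h$. By Lemma~\ref{lem:profile}, the open set is contained in $\Loop_h$.

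For any prescribed step size $h'>0$, apply \eqref{eq:scale} with $\lambda=h/h'$. This shows that $\Loop_{h'}$ has nonempty interior, and hence positive $\mu\otimes\gamma$-measure. Integrating over $h'$ gives the statement for random step sizes. Finally, $\lambda\to0$ as $M\to\infty$. The looping orbits can thus be placed in any neighborhood of the origin, as claimed in Remark~\ref{rem:scope}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} J.-P. Allouche and A. Glen. Distribution modulo 1 and the lexicographic world. arXiv:0907.3560, 2009.

\bibitem{Baker} A. Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{Bala} K. Balasubramanian. A profile-separation framework for quantitative convergence of No-U-Turn Samplers. arXiv:2608.06336, 2026.

\bibitem{Betancourt} M. Betancourt. A conceptual introduction to Hamiltonian Monte Carlo. arXiv:1701.02434, 2017.

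\bibitem{BO} N. Bou-Rabee and S. Oberd\"orster. Mixing of the No-U-Turn Sampler and the geometry of Gaussian concentration. arXiv:2410.06978, version of October 2024.

\bibitem{BS} S. Bullett and P. Sentenac. Ordered orbits of the shift, square roots, and the devil's staircase. \emph{Math. Proc. Cambridge Philos. Soc.} 115 (1994), 451--481.

\bibitem{Durmus} A. Durmus, S. Gruffaz, M. Kailas, E. Saksman, and M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460, 2023.

\bibitem{FK} B. Fayad and R. Krikorian. Herman's last geometric theorem. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 42 (2009), 193--219.

\bibitem{Gruffaz} S. Gruffaz, K. Kim, F. Guehtar, H. Duval-decaix, and P. Trautmann. A theoretical comparison of No-U-Turn Sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640, 2026.

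\bibitem{HG} M. D. Hoffman and A. Gelman. The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. \emph{J. Mach. Learn. Res.} 15 (2014), 1593--1623.

\bibitem{Khinchin} A. Ya. Khinchin. \emph{Continued Fractions}. University of Chicago Press, 1964.

\bibitem{McMullen} C. T. McMullen. Dynamics on K3 surfaces: Salem numbers and Siegel disks. \emph{J. Reine Angew. Math.} 545 (2002), 201--233.

\bibitem{Moser} J. Moser. On invariant curves of area-preserving mappings of an annulus. \emph{Nachr. Akad. Wiss. G\"ottingen Math.-Phys. Kl. II} (1962), 1--20.

\bibitem{Ob} S. Oberd\"orster. On accelerated mixing of the No-U-turn Sampler. arXiv:2507.13259, 2025.

\bibitem{Russmann} H. R\"ussmann. Stability of elliptic fixed points of analytic area-preserving mappings under the Bruno condition. \emph{Ergodic Theory Dynam. Systems} 22 (2002), 1551--1573.

\bibitem{Schlick} T. Schlick, M. Mandziuk, R. D. Skeel, and K. Srinivas. Nonlinear resonance artifacts in molecular dynamics simulations. \emph{J. Comput. Phys.} 140 (1998), 1--29.

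\bibitem{Forum} Stan Forums. NUTS misses U-turns, runs in circles until max\_treedepth. Thread 9727, \url{https://discourse.mc-stan.org/t/9727}, 2019.

\bibitem{Veerman} J. J. P. Veerman. Symbolic dynamics and rotation numbers. \emph{Physica A} 134 (1986), 543--576.

\bibitem{Zaslavsky} G. M. Zaslavsky, R. Z. Sagdeev, D. A. Usikov, and A. A. Chernikov. \emph{Weak Chaos and Quasi-Regular Patterns}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
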